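# The exponential formula for maximal monotone operators in Banach spaces: an isomorphic characterization of Hilbert spaces and blow-up in finite time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether the resolvent $(J_p+\lambda B)^{-1}J_p$ of a maximal monotone operator generates a semigroup by the exponential formula in a $p$-uniformly convex and uniformly smooth Banach space $E$. We prove that if every subdifferential with a zero generates a semigroup of continuous mappings on the closure of its domain, then $E$ is isomorphic to a Hilbert space. We then find a stronger obstruction when $\ell_r$ is finitely representable in $E$ for some $r\ne2$. In every such space there are a maximal monotone operator with a zero and a point of its domain for which the exponential formula converges for $0\le t<1$ to a bounded strong solution with no strong cluster point as $t\uparrow1$. This applies to $\ell_r$ and $L_r$, $1<r<\infty$, $r\ne2$, under every equivalent norm of the above class.

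**Keywords** Resolvent operator · Bregman relatively nonexpansive semigroup · Exponential formula · Blow-up · Banach spaces

**Mathematics Subject Classification** 47H05 · 47H20 · 47J35 · 46C15 · 46B07

## 1 Introduction

Let $E$ be a real $p$-uniformly convex and uniformly smooth Banach space with generalized duality mapping $J=J_p$, and let $B:E\multimap E^*$ be maximal monotone. Consider the Cauchy problem

$$\frac{d}{dt}Ju(t)+Bu(t)\ni0,\qquad u(0)=x. \tag{1.1}$$

Its implicit Euler scheme iterates the resolvent $R_\lambda=(J+\lambda B)^{-1}J$. One therefore expects a solution to be given by the *exponential formula*

$$T_tx=\lim_{n\to\infty}(R_{t/n})^nx. \tag{1.2}$$

Problem (1.1) includes the following equations.

- If $B=\partial\psi$, it is the mirror flow of the convex function $\psi$.
- If $B=N_C+A^*J(I-P_Q)A$, it is the continuous-time form of the split feasibility iteration of Schöpfer et al. (2008).
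- If $E=L_p$ and $B$ is a differential operator, it is a doubly nonlinear evolution equation.

In Hilbert spaces the theory is complete, by the work of Kōmura (1967) and its successors (see Brezis 1973).

**Theorem 1.1** *Let $E$ be a Hilbert space, $p=2$, and let $B$ be maximal monotone. Then (1.2) defines a semigroup of nonexpansive mappings on $\overline{D(B)}$ with continuous orbits. For $x\in D(B)$, the orbit is Lipschitz on $[0,\infty)$ and solves (1.1).*

Crandall and Liggett (1971) extended the exponential formula to $m$-accretive operators from a Banach space into itself. Their theorem does not cover monotone operators from $E$ into $E^*$. For equations such as (1.1), existence was proved under compactness assumptions by Grange and Mignot (1972), DiBenedetto and Showalter (1981), and Alt and Luckhaus (1983). Aubin-Frankowski et al. (2025) and Shimoyama (2026) construct flows of convex functions from Bregman proximal steps under additional hypotheses.

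On the negative side, Ohta and Sturm (2012) showed that metric gradient flows in normed spaces need not be contractive. Bolte and Pauwels (2022) constructed a Legendre function for which mirror descent does not converge in the long run.

Cholamjiak et al. (2019) used $R_\lambda$ to solve split inclusion problems and introduced *Bregman relatively nonexpansive semigroups*. These have continuous orbits and do not increase the Bregman distance to common fixed points. The examples of semigroups in their paper are linear. Since $R_\lambda$ does not increase the Bregman distance to zeros of $B$, formula (1.2) is the natural source of nonlinear examples. This raises the following question.

*In which Banach spaces does every maximal monotone operator with a zero generate a semigroup by (1.2)?*

We answer it up to isomorphism, asking only for continuity in place of nonexpansiveness. A space has an equivalent $p$-uniformly convex and uniformly smooth norm with this property, for some $p$, if and only if it is isomorphic to a Hilbert space (Corollary 3.3).

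The obstruction in that result is a discontinuity of $T_t$ at one point of $\overline{D(B)}$. Our second result shows that an individual orbit can break down. If $\ell_r$ is finitely representable in $E$ for some $r\neq2$, an orbit starting in $D(B)$ can leave every compact set in finite time (Theorem 4.6). Neither renorming nor weak sequential continuity of $J$ prevents this.

The second construction exploits the asymmetry of $\langle Jx,y\rangle$. A travelling wave in $L_r$ that carries a long, low shelf can accelerate under a monotone force while losing almost none of its norm. This resembles the shelf of a perturbed soliton (Knickerbocker and Newell 1980). Passing nearly all the energy through ever faster stages is the blow-up strategy of Tao (2016). To place the stages in an arbitrary norm, we use the stabilization method of Odell et al. (1993).

## 2 Preliminaries

Throughout, $E$ is a real $p$-uniformly convex and uniformly smooth Banach space, $p\ge2$, and $1/p+1/q=1$. Its dual $X=E^*$ is uniformly convex and $q$-uniformly smooth.

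In any smooth normed space, $\nu(v)$ denotes the norming functional of $v\ne0$, and

$$Kv=\|v\|^{q-1}\nu(v)$$

is the gradient of $\|v\|^q/q$. On $X$ we have $K=J^{-1}$. This mapping is strictly monotone and $(q-1)$-Hölder continuous on bounded sets (Xu and Roach 1991).

The resolvent is single-valued and everywhere defined (Kohsaka and Takahashi 2005). In the variable $v=Jx$, one resolvent step is the unique solution $v^+$ of

$$v^+\in v-\lambda B(Kv^+). \tag{2.1}$$

**Definition 2.1** A maximal monotone operator $B$ *generates a semigroup* if the limit (1.2) exists in norm for all $t\ge0$ and $x\in\overline{D(B)}$, satisfies $T_{t+s}=T_tT_s$, and is separately continuous in $t$ and $x$. Here $T_0=I$.

We use three known results.

**Lemma 2.2** (Kwapień 1972) *A Banach space of type $2$ and cotype $2$ is isomorphic to a Hilbert space. In particular, this holds if it is $2$-uniformly smooth and $2$-uniformly convex.*

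**Lemma 2.3** (Maurey and Pisier 1976; Pisier 1982) *For $E$ as above, the following are equivalent:*

(i) *$\ell_r$ is finitely representable in $E$ for some $r\in(1,\infty)\setminus\{2\}$;*

(ii) *the same holds for $E^*$, possibly with another $r$;*

(iii) *for some $\varepsilon\in(0,1)$, $E$ fails to have type $2-\varepsilon$ or fails to have cotype $2+\varepsilon$.*

**Lemma 2.4** (Odell et al. 1993; see also Ferenczi et al. 2020) *Let $1\le r<\infty$, $k\in\mathbb N$ and $\varepsilon>0$. If $l$ is large enough, every real $1$-Lipschitz function on the unit sphere of $\ell_r^l$ oscillates by less than $\varepsilon$ on the unit sphere of some subspace isometric to $\ell_r^k$.*

Both constructions use piecewise constant forces. Let $a\ne b$ in $X$, let $c\in\mathbb R$, and put $g(v)=\langle a-b,Kv\rangle$. Define

$$\mathcal F(v)=\begin{cases}\{a\},&g(v)<c,\\ [a,b],&g(v)=c,\\ \{b\},&g(v)>c.\end{cases}$$

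A *switching curve* is a Lipschitz solution of $v'\in\mathcal F(v)$.

**Lemma 2.5** *There is a unique switching curve from each $v_0$, and it depends continuously on $(v_0,c)$. The scheme $v^+\in v+\lambda\mathcal F(v^+)$ is solvable. It converges locally uniformly to this curve when $\lambda\to0$ and its initial point tends to $v_0$.*

*Proof* Each step is solvable by the intermediate value theorem. Switching curves and interpolated iterates have the form $v(0)+tb+y(t)(a-b)$ with $0\le y'\le1$. The Arzelà–Ascoli theorem gives convergent subsequences, and their limits are switching curves because $g$ is continuous. It remains to prove uniqueness.

The function $g$ increases strictly in the direction $a-b$. Consider two curves with the same initial point. Wherever $y_1>y_2$, either $g(v_1)>c$ or $g(v_2)<c$. Hence $y_1'\le y_2'$ almost everywhere on that set, which must therefore be empty. □

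**Lemma 2.6** *Let $B$ be maximal monotone, and let $v:[0,T]\to X$ be a concatenation of finitely many switching curves. Suppose that, for each piece, $-\mathcal F(w)\subset B(Kw)$ on a neighborhood of its range, relative to the span of $v(0)$ and the forces of this and all earlier pieces. Then $(R_{t/n})^nKv(0)\to Kv(t)$ for $0<t\le T$.*

*Proof* Apply Lemma 2.5 to the pieces in turn. For small $\lambda$ the iterates stay in the given neighborhoods, so they solve (2.1). □

## 3 Construction and characterization theorem

In this section, we use the following assumption and notation.

- $E$ is not both $2$-uniformly convex and $2$-uniformly smooth. By duality, neither is $X$.
- A *frame* is a pair of unit vectors $f,m\in X$ with $\langle m,\nu(f)\rangle=0$.
- For a frame, $g(e)=\|f+em\|$. This function is convex and $C^1$, with $g'(0)=0$ and $|g'|\le1$.
- $g''$ is the pointwise derivative of $g'$, with the value $+\infty$ allowed.

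We first find nearby points of the unit sphere with very different curvatures.

**Lemma 3.1** *For every $\varepsilon\in(0,1)$ there are a frame, numbers $\delta\in(0,\varepsilon]$ and $M,M_1>0$, and points $-\delta\le e_0<e_1<e_2\le\delta$ at which $g''$ exists, such that*

$$|g'(e)|\le M\delta,\qquad |g'(e)-g'(e_j)|\le M|e-e_j|\qquad(e_0\le e\le e_2,\ j=0,2), \tag{3.1}$$

$$\delta^2M\le\varepsilon,\qquad M/2\le M_1\le g''(e_1),\qquad g''(e_2)\le\varepsilon M_1. \tag{3.2}$$

*Proof* We use two facts about the measure $dg'$, whose mass is at most $2$. By the weak maximal inequality, each interval of length $\delta/2$ contains a *good* point: one at which $g''$ exists and all difference quotients of $g'$ are at most $10/\delta$. By the differentiation theorem for measures, an interval on which the difference quotient exceeds $M_1$ has an interior point with $g''\in[M_1,\infty]$.

*Case 1: $X$ is not $2$-uniformly smooth.* Put $\delta=\varepsilon/10$, $M=10/\delta$ and $M_1=M/\varepsilon$. The quotients $g'(e)/e$ are unbounded over all frames and $0<e\le\delta/2$. Otherwise $g(e)\le1+Ce^2$ for every frame, which implies $2$-uniform smoothness. We can thus choose a frame and $e_1\in(0,\delta/2)$ with $g''(e_1)\ge M_1$. Take good points $e_0\in[-\delta,-\delta/2]$ and $e_2\in[\delta/2,\delta]$.

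*Case 2: $X$ is not $2$-uniformly convex.* There are frames with arbitrarily small $g''(0)$. Indeed, the second derivative of $\|f+t(\alpha f+\beta m)\|^2$ at $t=0$ is $2\alpha^2+2\beta^2g''(0)$ when $g''(0)$ exists. A positive lower bound on $g''(0)$ would therefore make $\|\cdot\|^2$ strongly convex on every line, with a common constant.

By uniform convexity, there is $M_0\in(0,1]$ with $|g'(-\varepsilon/20)|\ge M_0\varepsilon/20$ for all frames. Choose a frame with $g''(0)<\varepsilon M_0/2$. Let $\delta/2\le\varepsilon/20$ be the least $\rho>0$ with $|g'(-\rho)|=M_0\rho$.

Take $e_2=0$ and a good point $e_0\in[-\delta,-\delta/2]$. Let $M$ be the least constant in the second inequality of (3.1). Then $M_0\le M\le10/\delta$, and the first inequality follows from $g'(e_2)=0$. Put $M_1=M/2$. Some subinterval of $[e_0,e_2]$ has difference quotient greater than $M_1$, and it contains the required point $e_1$. □

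**Theorem 3.2** *Suppose that $E$ is not both $2$-uniformly convex and $2$-uniformly smooth. Then there are a proper, lower semicontinuous, convex function $\psi$ with a minimizer, a time $t_0$, points $y^+\ne y^-$, and sequences $x_k^\pm\to0$ in $D(\partial\psi)$ such that, for $B=\partial\psi$,*

$$\lim_{n\to\infty}(R_{t/n})^nx_k^\pm=y^\pm\qquad\text{for all }k\text{ and all }t\ge t_0.$$

*In particular, $\partial\psi$ does not generate a semigroup.*

*Proof* We construct an unstable self-similar trajectory issuing from the origin. Take the data of Lemma 3.1 and put

$$\gamma_0=-4\delta,\qquad\gamma_1=\max\{4\delta,M_1^{-1/2}\},\qquad\gamma_2=\varepsilon^{-1/4}\gamma_1,\qquad f_i=f+\gamma_im.$$

The indices of $e_i,\gamma_i,f_i$ are read modulo $3$. By (3.1) and (3.2), as $\varepsilon\to0$,

$$\gamma_2\delta M=o(1),\qquad\gamma_2^2g''(e_2)=o(1),\qquad\gamma_1^2g''(e_1)\ge1. \tag{3.3}$$

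Write $v=\rho(f+em)$ with $\rho>0$. For $e\in[e_0,e_2]$ we have $g(e)=1+o(1)$ and

$$L_i(e):=\langle f_i,\nu(v)\rangle=g(e)+(\gamma_i-e)g'(e)=1+o(1),\qquad \frac34\le\frac{\gamma_i-e}{\gamma_i}\le\frac54 .$$

*Step 1: a self-similar polygon.* Along a line with direction $f_i$, the quantity $\rho(\gamma_i-e)$ is constant and $e$ moves monotonically towards $\gamma_i$. Start from $v_0=f+e_0m$. Let side $i$ run from $v_{i-1}$ in the direction $f_i$ to the point $v_i$ where $e=e_i$. Then $v_3=\Theta v_0$ with $\Theta>1$. Extend the polygon to all $i\in\mathbb Z$ by $v_{i+3}=\Theta v_i$.

Put $c_i=\langle f_i,Kv_i\rangle>0$. On side $i$ before $v_i$ we have $\langle f_i,Kv\rangle<c_i$. We claim that

$$\langle f_i,Kv\rangle>c_i\quad\text{at every point }v\text{ of the polygon after }v_i. \tag{3.4}$$

We have $\log\langle f_i,Kv\rangle=(q-1)\log\|v\|+\log L_i(e)$, and along side $j$,

$$d\log\|v\|=\frac{L_j\,de}{g\,(\gamma_j-e)},\qquad dL_i=(\gamma_i-e)\,dg'.$$

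If $\gamma_i\gamma_j>0$, both terms increase. The sides with $\gamma_i\gamma_j<0$ form stretches beginning at $e_0$ or $e_2$. After a displacement $\Delta e$ along such a stretch, the first term has gained at least $(q-1)|\Delta e|/(2\max|\gamma_j|)$, the maximum being over the stretch. By (3.1), the second has lost at most $2|\gamma_i|M|\Delta e|$. Since $|\gamma_i\gamma_j|M\le4\gamma_2\delta M=o(1)$, this proves (3.4).

For $i\equiv0,2$, the function $\langle f_i,K\cdot\rangle$ on the plane is differentiable at $v_i$. The same estimates show that its derivatives in the directions $f_i$ and $f_{i+1}$ are positive.

*Step 2: expansion at the corners.* Give the label $s$ to the line obtained by dilating the line of side $i$ by the factor $1+s$. For small $s$, it meets the curve $\langle f_i,Kv\rangle=c_i$ at a point $z_i(s)$ near $v_i$. Let $H_i(s)$ be the label, relative to side $i+1$, of the line through $z_i(s)$ with direction $f_{i+1}$. Along that curve, for $k=i,i+1$,

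$$-d\log|\rho(\gamma_k-e)|=\frac{(\gamma_i-e)\,dg'}{(q-1)L_i}+\frac{L_k\,de}{g\,(\gamma_k-e)}. \tag{3.5}$$

For $i\equiv0,2$, the first term is negligible compared with the second at $e_i$, by (3.3). Hence $|H_i'(0)|>\frac12|\gamma_i/\gamma_{i+1}|$.

For $i\equiv1$, all the terms have the same sign. Integrate over a short interval with endpoint $e_1$. By the last inequality in (3.3), the first term is at least half as large as the second term for $k=i$. Hence $|H_1(s)|\ge|s|/4$ for small $s$.

Thus each $H_i$ changes sign at $0$ and satisfies $|H_i(s)|\ge b_i|s|$ near $0$, where

$$b_0b_1b_2=\frac{\gamma_2}{16\gamma_1}=\frac{\varepsilon^{-1/4}}{16}.$$

Fix $\varepsilon$ so small that the preceding estimates hold and this product exceeds $8$. Choose $3$-periodic numbers $h_i>0$, proportional to a small parameter $h$, with $h_{i+1}\le b_ih_i/2$.

*Step 3: the convex function.* For small $\vartheta>0$, put

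$$\ell_i(u)=\vartheta^{\,i}\big(c_i-\langle f_i,u\rangle\big)\quad(i\le0),\qquad\ell_1=0,\qquad\psi=\sup_{i\le1}\ell_i.$$

Then $\psi\ge0$ is convex and lower semicontinuous, and $\psi(Kv_1)=0$ by (3.4).

Let $w_i$ be the midpoint of side $i$. For $i<0$ and $|s|\le h_i$, consider the switching curve from $(1+s)w_i$ with forces $\vartheta^if_i$ and $\vartheta^{i+1}f_{i+1}$, switching where $\ell_i\circ K=\ell_{i+1}\circ K$. Write it as $z_i(s)+\alpha f_i+\beta f_{i+1}$. By scaling, only three values of $i$ need to be considered.

Let $v_i+\beta_*f_{i+1}$ lie three quarters of the way along side $i+1$, and fix $\kappa>0$. For small $h$,

$$\big\langle f_i,K(z_i(s)+\kappa hf_i+\beta f_{i+1})\big\rangle>c_i\qquad(0\le\beta\le\beta_*). \tag{3.6}$$

For $i\equiv1$ this holds because both directions increase $\langle f_1,K\cdot\rangle$. For $i\equiv0,2$ we have $\|z_i(s)-v_i\|=O(h)$. Then (3.6) follows for small $\beta$ from the differentiability in Step 1, and for the remaining $\beta$ from (3.4).

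On the segment in (3.6) we have $\ell_i\circ K<0<\ell_{i+1}\circ K$, so the switching curve cannot cross it. On the other hand, as $\vartheta\to0$, the curve follows its initial line until it is arbitrarily close to $z_i(s)$. Thus, for small $\vartheta$, we have $|\alpha|\le\kappa h$ whenever $0<\beta\le\beta_*$.

Choose $\kappa$, then $h$, then $\vartheta$ small. The curve stays close to the polygon and arrives at $(1+\widehat H_i(s))w_{i+1}$, where $|\widehat H_i-H_i|\le b_ih_i/2$. The function $\widehat H_i$ is continuous by Lemma 2.5. Therefore

$$\widehat H_i([-h_i,h_i])\supset[-h_{i+1},h_{i+1}]. \tag{3.7}$$

Near this curve, $\psi\circ K=\max\{\ell_i,\ell_{i+1}\}\circ K$, for the following reasons. This maximum is at least a fixed multiple of $\vartheta^{i+1}c_i$. The terms with $k<i$ are negative by (3.4), uniformly because $c_k$ decays geometrically as $k\to-\infty$. The terms with $k>i+1$ are at most $\vartheta^kc_k=O(\vartheta^{i+2}c_i)$. So the hypothesis of Lemma 2.6 holds.

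*Step 4: conclusion.* By (3.7), for every $k\ge1$ there are $|s_k^\pm|\le h_{-k}$ such that the concatenated curve from $(1+s_k^\pm)w_{-k}$ arrives at $(1\pm h_0)w_0$. It then moves in the direction $f_0$ and stops at $z_0(\pm h_0)$. This last piece is a switching curve with forces $f_0$ and $0$.

Piece $i<0$ takes time $O(\vartheta^{-i-1}\|v_i\|)$, so the total time is bounded independently of $k$. Apply Lemma 2.6 with $x_k^\pm=K((1+s_k^\pm)w_{-k})$ and $y^\pm=Kz_0(\pm h_0)$. For large $t$, no continuous $T_t$ on $\overline{D(B)}\ni0$ can take these values. □

Together with Lemma 2.2 and Theorem 1.1, this gives the characterization.

**Corollary 3.3** *For a real Banach space, the following are equivalent:*

(i) *for some $p\ge2$, it has an equivalent $p$-uniformly convex and uniformly smooth norm in which every maximal monotone operator with a zero generates a semigroup;*

(ii) *the same holds for subdifferentials with a zero;*

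(iii) *it is isomorphic to a Hilbert space.*

## 4 Blow-up theorem

In this section, we construct an orbit that breaks down in finite time. The problem is first reduced to inequalities for a polygon in $X$.

### 4.1 From polygons to operators

For a polygon with vertices $v_0,v_1,\dots$ and *speeds* $\sigma_i>0$, put

$$d_i=v_{i+1}-v_i,\quad I_i=[v_i,v_{i+1}],\quad F_i=\sigma_id_i,\quad Q_{ij}(v,w)=\langle F_i-F_j,Kw-Kv\rangle .$$

Given $\kappa_i\in(0,\frac12)$, define the corner regions $Z_i=\{v_i-\alpha d_{i-1}+\beta d_i:0\le\alpha,\beta\le\kappa_i\}$ for $i\ge1$, and $Z_0=\emptyset$.

**Lemma 4.1** *Consider an infinite polygon in $X$. Let $U_i\supset I_i\cup Z_i\cup Z_{i+1}$ be relatively open in a subspace containing $v_0,\dots,v_{i+2}$. Suppose that:*

(P1) *$\langle F_i,Kv\rangle\le0$ on $U_i$, and $Q_{ij}\ge0$ on $U_i\times U_j$ for $j\ge i+2$;*

(P2) *$Q_{i-1,i}>0$ on $Z_{i-1}\times I_i$, on $I_{i-1}\times Z_{i+1}$, and at all pairs $(v_i-\alpha d_{i-1},v_i+\beta d_i)$ with $\alpha,\beta\in[0,1]$ and $\max\{\alpha,\beta\}\ge\kappa_i$.*

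*Put $T=\sum_i1/\sigma_i$. Then there are a maximal monotone $B$, with $0\in B0$ and $Kv_0\in D(B)$, and a locally Lipschitz curve $v:[0,T)\to X$ running from $v_0$ through $I_0,Z_1,I_1,Z_2,\dots$, such that*

$$-v'\in B(Kv)\ \text{ a.e.},\qquad (R_{t/n})^nKv_0\to Kv(t)\quad(0<t<T).$$

*Proof* For $i\ge1$ put $g_i=\langle F_{i-1}-F_i,K\cdot\rangle$, so that $Q_{i-1,i}(v,w)=g_i(w)-g_i(v)$. Let

$$c^-=\min_{I_i}g_i\le\max_{I_{i-1}}g_i=c^+.$$

Consider the switching curve with forces $F_{i-1},F_i$ and threshold $c$, starting at the midpoint of $I_{i-1}$. Write it as $v_i+\alpha(t)d_{i-1}+\beta(t)d_i$, and follow it up to $t_*=1/(2\sigma_{i-1})+1/(2\sigma_i)$. During this time, $\alpha=0$ implies $\beta\le\frac12$.

If $c>c^+$, the curve reaches $v_i$, so $\alpha(t_*)\ge0$. If $c<c^-$, it cannot cross $I_i$, so $\alpha(t_*)\le0$. By Lemma 2.5, some $c_i\in[c^-,c^+]$ gives $\alpha(t_*)=0$. With this threshold the curve ends exactly at the midpoint of $I_i$.

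By (P2), the curve follows $I_{i-1}$ at least until $\alpha=-\kappa_i$. When it first reaches $\alpha=0$, we have $g_i\le c_i\le c^+$, so $\beta<\kappa_i$. Thus it leaves the polygon only inside $Z_i$. Concatenate these curves, extending the first one back to $v_0$.

Put $A_i=\{v\in U_i:g_i(v)\ge c_i,\ g_{i+1}(v)\le c_{i+1}\}$, omitting the first condition for $i=0$. The set

$$\{(0,0)\}\cup\{(Kv,-F_i):i\ge0,\ v\in A_i\}$$

is monotone. For consecutive indices this follows from the thresholds, and otherwise from (P1). Let $B$ be a maximal monotone extension.

Points of the $i$th curve with $g_i\le c_i$ lie in $U_{i-1}$ and, if $i\ge2$, satisfy $g_{i-1}>c_{i-1}$ by (P2). Points with $g_i\ge c_i$ lie in $U_i$ and satisfy $g_{i+1}<c_{i+1}$. These conditions are open and $B$ has convex values, so Lemma 2.6 applies. □

### 4.2 An accelerating wave

Fix $r\in(1,\infty)\setminus\{2\}$. From now on, $C$ denotes positive constants depending only on $E$, $p$ and $r$.

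**Lemma 4.2** *There is $N\ge3$ such that, for every small $\mu>0$, there are $\omega\in[\mu^{N+1},\mu^N]$ and a smooth positive unit vector $f\in L_r(\mathbb R)$ with the following properties. Put $G(h)=\int f(x-h)f(x)^{r-1}dx$. Then:*

(i) *$|f^{(j)}|\le Cf$ for $j=1,2,3$;*

(ii) *$1-G(h)\ge C^{-1}\min\{h^2,1\}$ for all $h$, and $G(h)\le e^{-1/\mu}$ for $|h|\ge1/\omega$;*

(iii) *$G'(-h)\ge-C\mu\omega$ for $h\ge0$;*

(iv) *$G'(h)+e^{-\omega h}G'(-h)\ge-C\mu\omega\min\{h^2,1\}$ for $h\ge0$.*

*Proof* We may assume $r>2$, since $f(-x)^{r-1}$ has the same function $G$ in the conjugate space.

Let $\varphi=\operatorname{sech}$, let $a_R(x)=R\arctan(x/R)$ for $R\ge1$, and put

$$A_R(h)=\int a_R'(x-h)\varphi^{r-1}dx+(r-1)\int\varphi'(x-h)\varphi^{r-2}a_R\,dx.$$

This function is even, and integration by parts gives $A_R(0)=0$. As $R\to\infty$, it converges in $C^2$ on compact sets to

$$A_\infty(h)=(r-1)\int\big(\varphi(x)-\varphi(x-h)\big)\chi(x)\,dx=\frac{r-1}{2\pi}\int(1-\cos h\xi)\,\widehat\varphi(\xi)\widehat\chi(\xi)\,d\xi,$$

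where $\chi=(x\varphi^{r-2})'$.

For $\alpha>0$, the Fourier transform of $\varphi^\alpha$ is a positive multiple of $|\Gamma((\alpha+i\xi)/2)|^2$, which decreases strictly in $|\xi|$. Hence $\widehat\varphi>0$ and $\widehat\chi=-\xi(\widehat{\varphi^{r-2}})'\ge0$. It follows that $A_\infty>0$ off $0$ and $A_\infty''(0)>0$.

Uniformly in $R$, the first term of $A_R$ is at least $C^{-1}(1+h^2)^{-1}$, while the second is $O(e^{-b|h|})$ for some $b\in(0,1)$. We can therefore fix $R$ such that

$$A_R(h)\ge C^{-1}\frac{h^2}{1+h^4}. \tag{4.1}$$

Now put

$$g_0=\pi R-a_R,\qquad g(x)=g_0(x)\varphi(\mu x),\qquad\varepsilon=\mu^N,\qquad\tilde f=\varphi+\varepsilon g,$$

and let $f=\tilde f/\|\tilde f\|_r$. Property (i) holds because it holds for $\varphi$ and $g$. Let $H$ and $H_0$ be defined like $G$, using $\tilde f$ and $\varphi$. Thus $G=H/H(0)$. Set

$$H_1(h)=\int g_0(x-h)\varphi^{r-1}dx+(r-1)\int\varphi(x-h)\varphi^{r-2}g_0\,dx.$$

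We claim that, for large fixed $N$ and uniformly in $h$,

$$H^{(j)}=H_0^{(j)}+\varepsilon H_1^{(j)}+O(\varepsilon\mu),\qquad j=1,2,3. \tag{4.2}$$

All derivatives fall on the first factor of the integrand. Since $\|g^{(j)}\|_r\le C/\mu$ for $0\le j\le3$, Taylor's formula and Hölder's inequality bound the remainder after the first-order terms by $C(\varepsilon/\mu)^{\min\{2,r-1\}}$. This is $O(\varepsilon\mu)$ for large $N$. Replacing $g$ by $g_0$ in the first-order terms also costs $O(\varepsilon\mu)$, because $|g-g_0|\le C\mu|x|$ and $\|(g-g_0)^{(j)}\|_\infty\le C\mu$ for $1\le j\le3$. This proves (4.2).

We have $H_1'=A_R+H_2'$, where $H_2=\pi R(r-1)\,\varphi*\varphi^{r-2}$. Both $H_0$ and $H_2$ are even and decreasing on $[0,\infty)$, being convolutions of such functions. Put $\omega=c_1\varepsilon$, with a small constant $c_1$ fixed below. Then (4.2) gives (iii).

The even function $H'(h)+H'(-h)-2\varepsilon A_R(h)$ vanishes at $0$. By (4.2) it is $O(\varepsilon\mu\min\{h^2,1\})$. For $h\ge0$ we also have $|H'(h)|\le Ch$ and $H'(h)\ge-Ce^{-bh}-C\varepsilon\mu$. Therefore

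$$\begin{aligned}H'(h)+e^{-\omega h}H'(-h)&=e^{-\omega h}\big(H'(h)+H'(-h)\big)+(1-e^{-\omega h})H'(h)\\&\ge2\varepsilon e^{-\omega h}A_R(h)-C\omega h^2e^{-bh}-C\varepsilon\mu\min\{h^2,1\}.\end{aligned}$$

By (4.1), the first term dominates the second when $c_1$ is small. This proves (iv).

Finally, $G(0)=1$ and $G'(0)=0$, and $G\to H_0/H_0(0)$ uniformly with two derivatives as $\mu\to0$. The limit has a strict nondegenerate maximum at $0$ and vanishes at infinity. This gives the first part of (ii). The second follows from $f\le Ce^{-\mu|x|}$ and $N\ge3$. □

Parametrize a polygon by $V(i+\alpha)=v_i+\alpha d_i$, $0\le\alpha\le1$. Call it *$m$-regular* if, whenever $i\le\xi\le i+1$ and $\zeta\ge\xi$,

$$\langle d_i,KV(\xi)\rangle\le-m, \tag{4.3}$$

$$\langle d_i,KV(\zeta)-KV(\xi)\rangle\ge m\min\{\zeta-\xi,1\}. \tag{4.4}$$

By (4.3), $\|V\|^q/q$ decreases at rate at least $m$.

**Lemma 4.3** *For small $\mu$, there is a $\mu^C$-regular polygon in $L_r(\mathbb R)$ with positive vertices $v_0,\dots,v_k$ and increasing speeds such that:*

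(i) *$k\le\mu^{-C}$, $\|v_0\|=1$, $\|v_k\|\ge1-C\sqrt\mu$, and $\sigma_{k-1}\ge\exp(\mu^{-1/2}-1)\,\sigma_0$;*

(ii) *$Q_{ij}(V(\xi),V(\zeta))\ge\mu^C\sigma_j\min\{\zeta-\xi,1\}$ for $i<j$, $\xi\in[i,i+1]$ and $\zeta\in[j,j+1]$;*

(iii) *for each $i$, either $\sigma_i\le C\sigma_0$ or $|\langle d_i,Kv_0\rangle|\le Ce^{-1/\mu}$;*

(iv) *for each $i$, either $\sigma_i\ge\sigma_{k-1}/C$ or $0\le\langle v_k,Kv\rangle\le Ce^{-1/\mu}$ on $I_i$.*

*Proof* Take $f$ and $\omega$ from Lemma 4.2. Put $\eta=C_1\mu\omega$, where $C_1$ is a large constant. Let $\delta=\eta^4$, $k=\lceil1/(\delta\omega\sqrt\mu)\rceil$ and $L=k\delta$. For $0\le\tau\le L$, define

$$\gamma(\tau)=e^{-\eta\tau}f(\cdot-\tau),\qquad w(\tau)=e^{(\omega+(2-q)\eta)\tau},\qquad F=w\gamma'.$$

Note that $\eta L=O(\sqrt\mu)$. With $\eta'=(q-1)\eta$ and $h=\tau'-\tau$ of either sign, direct calculation gives

$$\langle F(\tau),K\gamma(\tau')-K\gamma(\tau)\rangle=e^{\omega\tau-\eta'(\tau+\tau')}\Big[G'(-h)+\eta\big(e^{\eta'h}-G(-h)\big)\Big]. \tag{4.5}$$

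Let $h\ge0$, add the same formula with $\tau$ and $\tau'$ exchanged, and factor out $e^{\omega\tau'-\eta'(\tau+\tau')}$. What remains is the left side of Lemma 4.2(iv), plus $\eta$ times

$$e^{-\omega h}\big(e^{\eta'h}-G(-h)\big)+e^{-\eta'h}-G(h)\ \ge\ 1-G(h)-\eta'h(1-e^{-\omega h}).$$

For small $\mu$ and $h\le L$, this is at least $(1-G(h))/2$. Thus, for large $C_1$,

$$\langle F(\tau)-F(\tau'),K\gamma(\tau')-K\gamma(\tau)\rangle\ge C^{-1}\eta\, e^{\omega\tau'}\min\{h^2,1\}. \tag{4.6}$$

Now take $v_i=\gamma(i\delta)$ and $\sigma_i=w(i\delta)/\delta$. Then (i) holds. Put

$$P(\tau)=V(\tau/\delta),\qquad F^\delta(\tau)=w(\tau)\frac{\gamma(\tau+\delta)-\gamma(\tau)}{\delta},$$

so that $F_i=F^\delta(i\delta)$. By Lemma 4.2(i), we have $|P-\gamma|+|P'-\gamma'|\le C\delta\gamma$ pointwise. Consequently $KP-K\gamma$ and its derivative are $O(\delta)$ in norm. Likewise $F^\delta-F$ and its derivative are $O(\delta e^{\omega\tau})$, and $(K\gamma)''$ is bounded.

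To prove (ii), put $\tau=\delta\xi$ and $\tau'=\delta\zeta$. Then

$$Q_{ij}(V(\xi),V(\zeta))=\int_{i\delta}^{j\delta}\!\!\int_\tau^{\tau'}-\big\langle(F^\delta)'(a),(KP)'(b)\big\rangle\,db\,da.$$

Letting $h\to0$ in (4.6) gives $-\langle F'(a),(K\gamma)'(a)\rangle\ge C^{-1}\eta e^{\omega a}$. If $\tau'-\tau\le c_2\eta$, with $c_2$ a small constant, the integrand is at least half this bound, and (ii) follows. If $\tau'-\tau\ge c_2\eta$, use (4.6) directly. Its right side is at least $C^{-1}\eta^3e^{\omega\tau'}$, whereas the discretization error is $O(\eta^4e^{\omega\tau'})$.

Inequality (4.3) follows from $\langle P',KP\rangle=-\eta\|\gamma\|^q+O(\delta)$. For (4.4), note that $G''(0)\le-C^{-1}$. Hence there is a constant $h_0>0$ with $\langle P'(\tau),(KP)'(b)\rangle\ge C^{-1}$ for $|b-\tau|\le h_0$. This settles the case $\tau'-\tau\le h_0$. For $h\ge h_0$, the bracket in (4.5) is at least $C^{-1}\eta$ by Lemma 4.2(ii) and (iii), provided $C_1$ is large. This again dominates the error $O(\delta)$.

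Finally, $w$ changes by a bounded factor over intervals of length $2/\omega$. At parameter distances greater than $1/\omega$, the pairings in (iii) and (iv) are $O(e^{-1/\mu})$ by Lemma 4.2(ii) and the pointwise bounds above. □

### 4.3 Joining the waves

Each wave will occupy its own subspace of $X$. We first arrange that consecutive subspaces interact through one fixed planar norm.

**Lemma 4.4** *Suppose that $\ell_r$ is finitely representable in $X$. There is a $q$-uniformly smooth norm $\Phi$ on $\mathbb R^2$, even in each variable and with $\Phi(1,0)=\Phi(0,1)=1$, having the following property. For any finite-dimensional $Y_n\subset L_r(\mathbb R)$ and any $\varepsilon_n>0$, there are linear maps $\iota_n:Y_n\to X$ such that*

$$\big|\,\|\iota_ny+\iota_{n+1}y'\|-\Phi(\|y\|,\|y'\|)\big|\le\varepsilon_n\qquad(\|y\|,\|y'\|\le1), \tag{4.7}$$

$$|\langle\iota_ny,Kv\rangle|\le\varepsilon_n\|y\|\qquad(v\in X_{n-1},\ \|v\|\le2), \tag{4.8}$$

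*where $X_n=\sum_{l\le n}\iota_lY_l$.*

*Proof* By repeated application, Lemma 2.4 holds for any fixed number of functions. Using finite nets, choose inductively $(1+1/k)$-isometric embeddings $j_k:\ell_r^k\to X$ such that

$$y\mapsto\|v+\beta j_ky\|\qquad\text{and}\qquad y\mapsto\langle j_ky,Kv\rangle$$

oscillate by at most $1/k$ on the unit sphere. We require this for all $\beta\in[0,1]$ and all $v$ of norm at most $2$ in the span of the earlier ranges. The second function is odd, so its modulus is at most $1/k$.

After passing to a diagonal subsequence, $\Psi(v,\beta)=\lim_k\|v+\beta j_ky_k\|$ exists for such $v$ and is independent of the unit vectors $y_k$. The convergence is uniform for $v$ in finite-dimensional balls, and $\Psi$ is Lipschitz.

Apply Lemma 2.4 again, to the functions $y\mapsto\Psi(\alpha j_ky,\beta)$ with $\alpha,\beta\in[0,1]$. Restrict the $j_k$ to the resulting subspaces, whose dimensions still tend to infinity, and pass to a further subsequence. Then

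$$\Phi(\alpha,\beta)=\lim_k\lim_l\|\alpha j_ky_k+\beta j_ly_l\|$$

exists uniformly in the unit vectors and does not depend on them. It is therefore even in each variable, and it is a norm with the stated normalization. It inherits $q$-uniform smoothness from $X$.

Every $Y_n$ embeds almost isometrically into $\ell_r^k$ for all large $k$. Compose these embeddings with a sufficiently sparse subsequence of the $j_k$. □

**Lemma 4.5** *For small $\theta>0$, there is a $\theta^C$-regular polygon in the closed first quadrant of $(\mathbb R^2,\Phi)$ from $(1,0)$ to $(0,e^{-\theta})$, with $k=\lceil\theta^{-2/(q-1)}\rceil$ sides.*

*Proof* Let $\gamma(\alpha)=e^{-\theta\alpha}(1-\alpha,\alpha)/\Phi(1-\alpha,\alpha)$ and $v_i=\gamma(i/k)$. We have $\langle\gamma',K\gamma\rangle=-\theta\|\gamma\|^q$. Since $\gamma'$ and $K$ are $(q-1)$-Hölder continuous, passing to the polygon changes this by $O(\theta^2)$. This proves (4.3).

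The polar angle of $\gamma$ increases and its first coordinate decreases, both strictly. So for $v\in I_i$, the ray $v+\beta d_i$, $\beta\ge0$, meets the direction of every later point $w$ of the polygon. Convexity of the norm gives $\langle d_i,\nu(w)\rangle\ge\langle d_i,\nu(v)\rangle$. Therefore

$$\langle d_i,Kw-Kv\rangle\ge\big(\|v\|^{q-1}-\|w\|^{q-1}\big)\,|\langle d_i,\nu(v)\rangle|,$$

and (4.4) follows from (4.3). □

**Theorem 4.6** *Let $E$ be $p$-uniformly convex and uniformly smooth. Suppose that $\ell_r$ is finitely representable in $E$ for some $r\ne2$. Then there are a maximal monotone operator $B$ with $0\in B0$ and a nonzero $x\in D(B)$ such that:*

(i) *$u(t)=\lim_n(R_{t/n})^nx$ exists in norm for $0<t<1$;*

(ii) *with $u(0)=x$, the function $Ju$ is bounded and locally Lipschitz on $[0,1)$, and (1.1) holds almost everywhere there;*

(iii) *$\|u(t)\|\ge\|x\|/2$ for $t<1$, while $Ju(t)\rightharpoonup0$ as $t\uparrow1$.*

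*In particular, $u(t)$ has no strong cluster point as $t\uparrow1$, and no semigroup with continuous orbits satisfies (1.2) at $x$.*

*Proof* By Lemma 2.3, after changing $r$ we may assume that $\ell_r$ is finitely representable in $X$. For $n\ge n_0$, put

$$\theta_n=n^{-2},\qquad k_n=\lceil\theta_n^{-2/(q-1)}\rceil,\qquad\mu_n=(nk_n)^{-2}.$$

The large integer $n_0$ is chosen after all the exponents below.

*Step 1: the polygon and its speeds.* Let $S_n$ be the polygon of Lemma 4.3 for $\mu_n$, and let $Y_n$ be the span of its vertices. Give $W_n=Y_n\oplus Y_{n+1}$ the smooth norm $\Phi(\|y\|,\|y'\|)$. In the plane spanned by the last vertex of $S_n$ and the first vertex of $S_{n+1}$, place the polygon $P_n$ of Lemma 4.5 for $\theta_n$.

Rescale the pieces so that $S_{n_0},P_{n_0},S_{n_0+1},\dots$ join. Since $\sum(\sqrt{\mu_n}+\theta_n)<\infty$, all their points have norm as close to $1$ as we wish. We call $S_n\cup P_n$ *stage $n$*.

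Within $S_n$, keep the ratios of the speeds from Lemma 4.3. Give each side of $P_n$, and the first side of $S_{n+1}$, a speed equal to $n^{-D}$ times that of the preceding side. The exponent $D$ is fixed in Step 3.

Let $\Sigma_n$ be the last speed of $S_n$. The gain $\exp(nk_n-1)$ along $S_n$ outweighs the losses $n^{-2D(k_n+1)}$ on its two sides. Hence, for $n>n_0$,

$$\text{every speed on }P_n\cup S_{n+1}\text{ is at least }e^n\Sigma_{n-1}. \tag{4.9}$$

In particular, $\Sigma_n$ is the largest speed up to stage $n$. Stage $n$ has at most $n^C$ sides, so $\sum_i1/\sigma_i<\infty$. Multiply all speeds by one constant to make this sum equal to $1$.

*Step 2: estimates in $W_n$.* We first show that $S_n\cup P_n\cup S_{n+1}$ is $n^{-C}$-regular. Only (4.4) for points $v,w$ in different pieces needs proof.

Let $v_*$ be the last vertex of the piece containing $v\in I_i$. On the span of that piece, $Kw$ agrees with $aKv_*$, where

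$$0\le a\le(\|w\|/\|v_*\|)^{q-1}.$$

This follows from the form of the norm and the positivity of the profiles. Thus

$$\langle d_i,Kw-Kv\rangle=a\langle d_i,Kv_*-Kv\rangle-(1-a)\langle d_i,Kv\rangle .$$

Regularity of the separate pieces, together with the decrease of the norm from $v_*$ to $w$, gives (4.4).

Next we claim that there is $C_0$, independent of $D$, such that (4.3) holds with $m=n^{-C_0}$ and

$$Q_{ij}(V(\xi),V(\zeta))\ge\max\{\sigma_i,\sigma_j\}\big(n^{-C_0}\min\{\zeta-\xi,1\}-Cn^{-D}\big) \tag{4.10}$$

for all sides $i<j$ of these three pieces, $\xi\in[i,i+1]$ and $\zeta\in[j,j+1]$. Write

$$Q_{ij}(v,w)=\sigma_i\langle d_i,Kw-Kv\rangle+\sigma_j\langle d_j,Kv-Kw\rangle. \tag{4.11}$$

There are three cases.

- If both sides belong to the same wave, use Lemma 4.3(ii).
- If $\sigma_j\le Cn^{-D}\sigma_i$, use (4.4) for the first term of (4.11) and boundedness for the second.
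- In every other case, $|\langle d_j,Kv\rangle|\le Ce^{-1/\mu_n}$. Indeed, this pairing vanishes for $i$ in $S_n$ and $j$ in $S_{n+1}$. For $i$ in $S_n$ and $j$ in $P_n$, apply Lemma 4.3(iv). For $i$ in $P_n$ and $j$ in $S_{n+1}$, apply Lemma 4.3(iii). By (4.3), the second term of (4.11) is then at least $n^{-C}\sigma_j$, and (4.4) handles the first.

This proves (4.10). Lemma 4.3(iv) also shows that the last vertex $v^*$ of $S_{n+1}$ satisfies

$$|\langle v^*,Kv\rangle|\le Ce^{-1/\mu_n}\qquad(v\in S_n\cup P_n). \tag{4.12}$$

*Step 3: transfer to $X$.* Put $D_1=(C_0+1)/(q-1)$ and $D=C_0+D_1+1$. Map the polygon into $X$ by the maps $\iota_n$ of Lemma 4.4.

When differentiable convex functions on a finite-dimensional space converge to a differentiable function, their gradients converge locally uniformly. By (4.7), we can therefore choose $\varepsilon_n\le n^{-D}$ so small that all pairings $\langle y,Kv\rangle$, for $y,v\in W_n$ of norm at most $2$, change by at most $n^{-D}$. Then (4.10) remains true in $X$, and (4.3) and (4.12) hold up to an error $n^{-D}$.

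For a side $i$ of stage $n$, let $\kappa_i=n^{-D_1}$. Let $U_i$ be the open $7\kappa_i$-neighborhood of $I_i$ in $X_{n+1}$. It contains $Z_i$ and $Z_{i+1}$. Moving from a point of $I_i$ by at most $7\kappa_i$ changes $K$ by $O(n^{-C_0-1})$.

It follows that (4.3) gives the first part of (P1). Inequality (4.10) gives (P2), since $n^{-C_0-D_1}\gg n^{-D}$. It also gives the second part of (P1) for sides lying in a common $W_n$.

The remaining pairs have $i$ in stage $n$ and $j$ in $P_l\cup S_{l+1}$ with $l\ge n+1$. Let $v\in U_i$ and $w\in U_j$. By (4.8), the components of $d_j$ in blocks of index at least $n+2$ pair with $Kv$ to $O(l^{-D})$. A component in block $n+1$ occurs only for $j$ in $P_{n+1}$. It is then a bounded multiple of $v^*$, so (4.12) applies. Hence $|\langle d_j,Kv\rangle|=O(l^{-C_0-1})$. By (4.3), (4.9) and (4.11),

$$Q_{ij}(v,w)\ge\tfrac12l^{-C_0}\sigma_j-C\sigma_i\ge\big(\tfrac12l^{-C_0}e^l-C\big)\sigma_i>0.$$

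*Step 4: conclusion.* Lemma 4.1 gives $B$ and $v$. Put $x=Kv_0$ and $u=Kv$. Assertions (i) and (ii) follow. For large $n_0$, the norm $\|v(t)\|$ stays close to $1$, which gives the lower bound in (iii).

Let $y$ be a weak cluster point of $v(t)$ as $t\uparrow1$. It lies in the closure of $\bigcup_nX_n$. By (4.8), $\langle y,Kz\rangle=0$ for every $z\in\bigcup_nX_n$. Continuity of $K$ gives $\|y\|^q=\langle y,Ky\rangle=0$. Thus $Ju(t)\rightharpoonup0$. Since $J$ is continuous, a strong cluster point of $u(t)$ would have to be $0$, which the lower bound excludes. □

## 5 Examples

We close with examples showing the scope of the two theorems.

**Example 5.1** Let $1<r<\infty$ and $r\ne2$. Theorem 4.6 applies to $\ell_r$, to $L_r(0,1)$, to the Sobolev spaces $W_r^m(\mathbb R^d)$ and to the Schatten class of exponent $r$. By Lemma 2.3(iii), it continues to apply under every equivalent $p$-uniformly convex and uniformly smooth norm.

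In $\ell_p$, $p>2$, with its usual norm, both $J$ and $J^{-1}$ are weakly sequentially continuous. There the orbit itself tends weakly to $0$ as $t\uparrow1$, while keeping at least half of its norm.

**Example 5.2** The plane $\ell_r^2$, $1<r<\infty$, $r\ne2$, satisfies the hypothesis of Theorem 3.2. So the choice of an equivalent norm cannot be omitted from Corollary 3.3.

**Remark 5.3** Theorem 4.6 concerns the solution selected by the resolvent iteration. We do not claim that (1.1) has no other solution with the same initial value. For non-Hilbertian spaces having type $2-\varepsilon$ and cotype $2+\varepsilon$ for every $\varepsilon\in(0,1)$, generation fails by Theorem 3.2, but we do not know whether an orbit starting in $D(B)$ can always be made to blow up.
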